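\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kR}{\kappa_{\mathrm{R}}}
\newcommand{\kC}{\kappa_{\mathrm{C}}}
\newcommand{\Jst}{J_{\mathrm{st}}}

\title{\LARGE \bf
Precommitting without a Clock: The Exact Price of Stationarity in Quasi-Hyperbolic Discounted MDPs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under quasi-hyperbolic (QH) discounting with present bias $\sigma$, an optimal precommitted agent uses one decision rule at the first step and another ever after. We determine exactly how much is lost if this single non-stationary step is removed. For every discount factor $\gamma\in(0,1)$, the worst-case factor between the precommitted optimum and the best stationary policy for a given initial distribution is (i) $1+(1-\sigma)\sigma^{\sigma/(1-\sigma)}$ for nonnegative rewards, and (ii) $(1+\sqrt{\sigma})^2/(4\sigma)$ for nonnegative costs. Both guarantees are met by policies built from the two tables of QH Q-learning. The same constants are also the exact thresholds of efficient approximation: for every fixed rational $\sigma$ and $\gamma$, approximating the best stationary policy within any smaller factor is NP-hard.
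\end{abstract}

\section{Introduction}

Most reinforcement learning (RL) methods search over stationary policies, which choose actions from the current state alone. With exponential discounting this restriction is free \cite{puterman}. It is no longer free when the agent is present-biased.

The standard model of present bias is quasi-hyperbolic (QH) discounting \cite{phelps,laibson}, which values a payoff stream $(r_0,r_1,\dots)$ at
\begin{equation*}
    r_0+\sigma\sum_{t=1}^{\infty}\gamma^t r_t .
\end{equation*}
Eshwar \cite{eshwar} showed that a precommitted agent with these preferences has an optimal \emph{one-step non-stationary} policy $(\mu^*,\pi^*,\pi^*,\dots)$, and gave a Q-learning algorithm that finds it. The first step can be essential, as a two-state example in \cite{mpe}, taken from \cite{nowak}, shows.

This paper asks how close to that optimum a stationary policy can come. The plan $(\mu^*,\pi^*,\pi^*,\dots)$ indulges today and behaves patiently from tomorrow on, so it needs a commitment device that distinguishes today from every later day. A standing rule, or a controller whose only input is the state, cannot do this. The question also arises in algorithm design: the QH policy gradient baseline of \cite{mpe} searches over stationary policies for the best QH value under an initial distribution. The only general guarantee we know of is the elementary factor $1/\sigma$, obtained by following $\pi^*$ from the start. Table~\ref{tab:main} gives the exact answers.

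\begin{table}[t]
\caption{Exact price of stationarity, for all $\sigma,\gamma\in(0,1)$.}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
 & Given initial distribution & All states at once\\
\hline
Rewards & $\kR:=1+(1-\sigma)\sigma^{\sigma/(1-\sigma)}$ & $1/\sigma$\\
Costs & $\kC:=(1+\sqrt\sigma)^2/(4\sigma)$ & $\kC$\\
\hline
\end{tabular}
\label{tab:main}
\end{table}

One related line of work is present-biased planning on acyclic graphs \cite{ko}. Kleinberg, Oren and Raghavan \cite{kor} proved that, in our notation, a naive agent collects at least a $\sigma$ fraction of the optimal reward, and a sophisticated agent pays at most $1/\sigma$ times the optimal cost. Those results evaluate a fixed behavior by its unbiased payoff. We optimize over all stationary behaviors and evaluate them by the agent's own QH objective. An MDP version of their bound for naive agents is an ingredient of our Theorem~\ref{th:reward_upper}.

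Another related line concerns sums of exponentially discounted payoffs \cite{fs}; the QH return is such a sum, with discount factors $0$ and $\gamma$. Bahmani et al.\ \cite{bahmani} recently proved that the exact threshold problem for stationary policies is NP-hard for such sums. Their reduction uses two positive discount factors and rewards of both signs. We obtain tight inapproximability, for the QH objective itself and at every fixed choice of its parameters.

\noindent\textbf{Contributions:} We prove three results.
\begin{enumerate}
    \item For rewards, the price of stationarity is exactly $\kR$. This is below $2$ however strong the bias is. The guarantee is met by imitating a naive agent with a milder bias $\theta\in[\sigma,1]$. If one policy must serve all initial states, the elementary factor $1/\sigma$ cannot be improved.
    \item For costs, the price is exactly $\kC$. One randomized policy meets this guarantee at all states simultaneously.
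    \item Every example with a gap between stationary and one-step policies yields an NP-hardness result with the same gap. Hence, unless $\mathrm{P}=\mathrm{NP}$, neither constant can be improved even when the benchmark is only the best \emph{stationary} policy.
\end{enumerate}

\noindent\textbf{Organization:} Section~\ref{sec:setup} fixes notation and proves two lemmas. Sections~\ref{sec:rewards} and~\ref{sec:costs} treat rewards and costs, each with a policy followed by matching examples. Section~\ref{sec:hard} proves hardness. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:conc} concludes.

\section{Setup and Preliminaries}
\label{sec:setup}

\subsection{Setup}
Fix $\sigma,\gamma\in(0,1)$. An \emph{instance} is a finite Markov decision process (MDP) with states $\cS$, action sets $\cA(s)\subseteq\cA$, transition kernel $\cP$ and payoffs $r(s,a)\ge0$, together with an initial distribution $\rho$. Payoffs are maximized in the \emph{reward problem} and minimized in the \emph{cost problem}; $\operatorname{opt}$ stands for $\max$ or $\min$ accordingly.

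A decision rule $\pi$ assigns to each state a distribution over its actions. We write $r_\pi$ and $\cP_\pi$ for the averages of $r$ and $\cP$ under $\pi$, and $\bar\pi=(\pi,\pi,\dots)$. The exponential value of $\bar\pi$ and the QH value of $(\mu,\bar\pi)=(\mu,\pi,\pi,\dots)$ are determined by
\begin{equation}
\label{eq:values}
    V^\gamma_{\bar\pi}=r_\pi+\gamma\cP_\pi V^\gamma_{\bar\pi},\qquad
    V^{\sigma,\gamma}_{\mu,\bar\pi}=r_\mu+\sigma\gamma\cP_\mu V^\gamma_{\bar\pi}.
\end{equation}
Put $V^{\sigma,\gamma}_{\bar\pi}=V^{\sigma,\gamma}_{\pi,\bar\pi}$ and
\begin{equation*}
    J(\mu,\pi)=\sum_s\rho(s)V^{\sigma,\gamma}_{\mu,\bar\pi}(s),\qquad J(\pi)=J(\pi,\pi).
\end{equation*}
We compare $J^*=\operatorname{opt}_{\mu,\pi}J(\mu,\pi)$ with $\Jst=\operatorname{opt}_\pi J(\pi)$. By compactness, both optima are attained and depend continuously on $(\cP,r,\rho)$.

Let $V^\gamma_*$ be the optimal exponential value, and define
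\begin{equation*}
    f(s,a)=\gamma\sum_{s'}\cP(s'|s,a)V^\gamma_*(s')\ge0,
\end{equation*}
with average $f_\pi$ under $\pi$. The two tables learned by QH Q-learning \cite{eshwar} are
\begin{equation*}
    Q^\gamma_*=r+f,\qquad Q^{\sigma,\gamma}_*=r+\sigma f .
\end{equation*}
Let $\pi^*$ and $\mu^*$ be deterministic rules that are greedy for $Q^\gamma_*$ and $Q^{\sigma,\gamma}_*$, respectively. Conditioning on the first transition shows that $(\mu^*,\bar\pi^*)$ is optimal at every state among all policies \cite[Sec.~IV]{eshwar}. Its value is $V^*(s)=\operatorname{opt}_aQ^{\sigma,\gamma}_*(s,a)$, so $J^*=\sum_s\rho(s)V^*(s)$.

\begin{defi}
In an instance with $J^*>0$, the \emph{ratio} of $\bar\pi$ is $J^*/J(\pi)$ for rewards and $J(\pi)/J^*$ for costs. The \emph{price of stationarity} is the supremum, over instances, of the smallest ratio of a stationary policy. The \emph{all-states price} is defined in the same way, except that the policy is chosen before $\rho$.
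\end{defi}

Randomized policies are allowed throughout. Some sign restriction on $r$ is needed, since adding a constant to $r$ shifts all values equally and could make $\Jst=0<J^*$.

\subsection{A Comparison Lemma}
Both of our policies are analyzed by comparing their continuation value with a multiple of $V^\gamma_*$.

\begin{lemma}
\label{lem:compare}
Let $\theta,e\ge0$, and read all inequalities at every state.
\begin{enumerate}
\item[(a)] If $r_\pi+\theta f_\pi\ge\theta V^\gamma_*-e$, then
\[
V^{\sigma,\gamma}_{\bar\pi}\ge r_\pi+\sigma\theta f_\pi-\gamma e/(1-\gamma).
\]
\item[(b)] If $r_\pi+\theta f_\pi\le\theta V^\gamma_*$, then $V^{\sigma,\gamma}_{\bar\pi}\le r_\pi+\sigma\theta f_\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $TU=r_\pi+\gamma\cP_\pi U$ is a monotone contraction with fixed point $V^\gamma_{\bar\pi}$, and $T(\theta V^\gamma_*)=r_\pi+\theta f_\pi$. In (a), the function $U=\theta V^\gamma_*-e/(1-\gamma)$ satisfies $TU\ge U$, so $V^\gamma_{\bar\pi}\ge U$. In (b), the same argument gives $V^\gamma_{\bar\pi}\le\theta V^\gamma_*$. Substitute these bounds into \eqref{eq:values}.
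\end{proof}

\subsection{Ladder Representation}
Our examples are easiest to describe after scaling out $\gamma$. A \emph{ladder} has states $0,\dots,n$, payoffs $\tilde r(i,a)\ge0$, weights $w_i\ge0$ that are not all zero, and coefficients $B(j|i,a)\ge0$. The coefficients vanish unless $j<i$ and satisfy $\sum_jB(j|i,a)\le2$. Ladder values are defined by \eqref{eq:values} with $\tilde r$ and $B$ in place of $r$ and $\gamma\cP$, which is a recursion on $i$. The objective uses $w$ in place of $\rho$.

\begin{lemma}
\label{lem:ladder}
For every ladder and every $\gamma\in(0,1)$, there is an instance with the same decision rules whose objective, and whose value at each ladder state, equal those of the ladder up to positive factors independent of the policy. In particular, all ratios coincide.
\end{lemma}
\begin{proof}
Let $\eta=\gamma/2$, take $\rho(i)$ proportional to $\eta^{-i}w_i$, and set
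\begin{equation*}
    r(i,a)=\eta^i\tilde r(i,a),\qquad \cP(j|i,a)=\eta^{i-j}B(j|i,a)/\gamma .
\end{equation*}
Each row of $\cP$ sums to at most $2\eta/\gamma=1$. Send the remaining probability to an absorbing state with payoff $0$. By induction on $i$, both values in \eqref{eq:values} at state $i$ are $\eta^i$ times the ladder values. The choice of $\rho$ cancels this factor in the objective.
\end{proof}

\section{Stationary Control with Rewards}
\label{sec:rewards}

\subsection{Imitating a Less Biased Agent}
A naive agent with bias $\theta$ acts greedily for $r+\theta f$ at every step. For $\theta\in[\sigma,1]$, this table is a convex combination of $Q^{\sigma,\gamma}_*$ and $Q^\gamma_*$, so no further learning is needed to imitate such an agent. Algorithm~\ref{alg:reward} draws $\theta$ once, from a distribution that depends only on $\sigma$.

Write $k=1/(1-\sigma)$. The distribution in the algorithm has total mass one because
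\begin{equation*}
    \sigma^{k-1}+\int_\sigma^1k\sigma^k\theta^{-k-1}\,d\theta=\sigma^{k-1}+1-\sigma^k=\kR .
\end{equation*}

\begin{algorithm}[tb]
\caption{Stationary Policy for Rewards}
\label{alg:reward}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Estimates $Z$ of $Q^\gamma_*$ and $Q$ of $Q^{\sigma,\gamma}_*$
\STATE For $\theta\in[\sigma,1]$, let
\[
Q_\theta=\frac{(1-\theta)Q+(\theta-\sigma)Z}{1-\sigma}
\]
and let $\pi_\theta$ be greedy for $Q_\theta$, breaking ties in a fixed order
\STATE Draw $\Theta$ with density $k\sigma^k\theta^{-k-1}/\kR$ on $(\sigma,1)$ and an atom of mass $\sigma^{k-1}/\kR$ at $1$
\STATE {\bfseries Output:} $\pi_\Theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for Rewards]
\label{th:reward_upper}
Suppose $\|Z-Q^\gamma_*\|_\infty\le\delta$ and $\|Q-Q^{\sigma,\gamma}_*\|_\infty\le\delta$. Then, at every state $s$,
\begin{equation*}
    \bE_\Theta\big[V^{\sigma,\gamma}_{\bar\pi_\Theta}(s)\big]\ge\frac{V^*(s)}{\kR}-\frac{4\delta}{1-\gamma}.
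\end{equation*}
Every instance therefore has a deterministic stationary policy with ratio at most $\kR$. For rational data, one can be found in polynomial time.
\end{theorem}

\begin{proof}
The table $Q_\theta$ is within $\delta$ of $r+\theta f$. Since $r\ge0$ and $\theta\le1$, at every state
\begin{equation*}
    r_{\pi_\theta}+\theta f_{\pi_\theta}\ge\max_a(r+\theta f)-2\delta\ge\theta V^\gamma_*-2\delta .
\end{equation*}
Fix $s$. Write $W(\theta)=V^{\sigma,\gamma}_{\bar\pi_\theta}(s)$, and let $r_\theta,f_\theta$ be the values of $r,f$ at $(s,\pi_\theta(s))$. Lemma~\ref{lem:compare}(a) gives
\begin{equation}
\label{eq:naive}
    W(\theta)\ge r_\theta+\sigma\theta f_\theta-2\gamma\delta/(1-\gamma).
\end{equation}

The function $u(\theta)=\max_aQ_\theta(s,a)$ is continuous and piecewise linear, and it is within $\delta$ of $r_\theta+\theta f_\theta$. Away from its breakpoints, $(1-\sigma)u'(\theta)=(Z-Q)(s,\pi_\theta(s))$, which is within $2\delta$ of $(1-\sigma)f_\theta$. With $e=3\delta/(1-\gamma)$, inequality \eqref{eq:naive} now yields
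\begin{align*}
    u(\theta)-(1-\sigma)\theta u'(\theta)&\le r_\theta+\sigma\theta f_\theta+3\delta\le W(\theta)+e,\\
    \sigma u(1)&\le r_1+\sigma f_1+\delta\le W(1)+e .
\end{align*}
The derivative of $\theta^{-k}u$ is $-k\theta^{-k-1}[u-(1-\sigma)\theta u']$. Integrating over $[\sigma,1]$, we obtain
\begin{align*}
    u(\sigma)&=\sigma^ku(1)+\int_\sigma^1\frac{k\sigma^k}{\theta^{k+1}}\big[u-(1-\sigma)\theta u'\big]d\theta\\
    &\le\kR\big(\bE[W(\Theta)]+e\big).
\end{align*}
Since $u(\sigma)\ge V^*(s)-\delta$ and $\kR\ge1$, the first claim follows.

For the rest, take $\delta=0$ and average over $\rho$ to get $\bE[J(\pi_\Theta)]\ge J^*/\kR$. The exact tables can be computed by linear programming \cite{puterman}. The functions $u$ of all states have at most $|\cS|(|\cA|-1)$ breakpoints in total, and $\pi_\theta$ is constant between consecutive ones. Evaluate $\pi_1$ and one rule from each interval, and keep the best.
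\end{proof}

\begin{remark}
The iterates of QH Q-learning converge almost surely to the two tables \cite[Thm.~4]{eshwar}. Feeding them to Algorithm~\ref{alg:reward} thus attains the factor $\kR$ in the limit, in expectation over $\Theta$, with no model and no knowledge of $\rho$.
\end{remark}

\subsection{Matching Examples}
Given $1=R_0>R_1>\dots>R_N>0$, consider the following \emph{stopping ladder}. At state $i$, the agent may \emph{stop}, which pays $R_i$ and has all coefficients zero. At $i\ge1$ it may instead \emph{pass}, which pays $0$ and leads to $i-1$ with coefficient $1$. If a stationary policy stops at $i$ with probability $p_i$, its exponential values $v_i$ and QH values $W_i$ satisfy $v_0=1$ and
\begin{equation}
\label{eq:stop}
\begin{split}
    v_i&=p_iR_i+(1-p_i)v_{i-1},\\
    W_i&=p_iR_i+\sigma(1-p_i)v_{i-1}.
\end{split}
\end{equation}
By induction, $v_i\ge R_i$. Passing down to state $0$ earns $1$, so the optimal QH value at $i\ge1$ is $\max\{R_i,\sigma\}$.

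\begin{theorem}[Lower Bounds for Rewards]
\label{th:reward_lower}
For all $\sigma,\gamma\in(0,1)$, even with at most two actions per state,
\begin{enumerate}
\item[(a)] the price of stationarity for rewards equals $\kR$;
\item[(b)] the all-states price for rewards equals $1/\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ladder}, ladders suffice for the lower bounds.

(a) The upper bound is Theorem~\ref{th:reward_upper}. Let $z_*=\sigma^{\sigma/(1-\sigma)}$, and let $1=z_0>\dots>z_N=z_*$ be equally spaced. Take
\begin{equation*}
    R_i=z_i^{1/\sigma-1},\qquad w_0=0,\qquad w_i=z_{i-1}-z_i\quad(1\le i\le N).
\end{equation*}
Add a state $N+1$ of weight $z_*$ whose only action is to pass. For any stationary policy, define
\begin{equation*}
    G_i=\sum_{j=1}^iw_jW_j+\sigma z_iv_i ,
\end{equation*}
so that $G_0=\sigma$ and $G_N=J(\pi)$. By \eqref{eq:stop} and $v_{i-1}\ge R_{i-1}$,
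\begin{align*}
    &G_i-G_{i-1}=p_i\big[w_iR_i+\sigma z_iR_i-\sigma z_{i-1}v_{i-1}\big]\\
    &\quad\le p_i\big[(z_{i-1}-z_i)z_i^{1/\sigma-1}+\sigma z_i^{1/\sigma}-\sigma z_{i-1}^{1/\sigma}\big]\le0 .
\end{align*}
The last step holds because the convex function $\sigma z^{1/\sigma}$ lies above its tangent at $z_i$. Hence $\Jst\le\sigma$.

On the other hand, $R_i\ge R_N=\sigma$ for all $i\le N$, so as $N\to\infty$,
\begin{equation*}
    J^*=\sum_{i=1}^Nw_iR_i+\sigma z_*\longrightarrow\int_{z_*}^1z^{1/\sigma-1}dz+\sigma z_* .
\end{equation*}
Since $z_*^{1/\sigma}=\sigma z_*$, the limit is $\sigma(1-\sigma z_*+z_*)=\sigma\kR$.

(b) The upper bound follows from $V^{\sigma,\gamma}_{\bar\pi^*}\ge\sigma V^\gamma_*\ge\sigma V^*$. For the lower bound, fix $c\in(\sigma,1)$, choose $x\in(1,c/\sigma)$, and put $d=c-\sigma x\in(0,1)$. Define $q$ by $qx=d+(1-d)x$, so that $1/x<q<1$. Take $R_i=q^i$.

Suppose a stationary policy has $W_i\ge c\max\{R_i,\sigma\}$ for all $1\le i\le N$. We claim that $v_i\le xq^{i+1}$ for all $i$. This holds for $i=0$. If $v_{i-1}\le xq^i$, then
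\begin{equation*}
    cq^i\le W_i\le(p_i+\sigma x)q^i ,
\end{equation*}
so $p_i\ge d$. It follows that
\begin{equation*}
    v_i\le\big(p_i+(1-p_i)x\big)q^i\le\big(d+(1-d)x\big)q^i=xq^{i+1},
\end{equation*}
which proves the claim. But then $c\sigma\le W_N\le v_N\le xq^{N+1}$, which fails for large $N$. So no fraction $c>\sigma$ can be guaranteed at all states.
\end{proof}

\begin{remark}
Part (b) is consistent with Theorem~\ref{th:reward_upper}. A lottery over stationary policies is not itself stationary, and the best outcome of the lottery depends on $\rho$.
\end{remark}

\section{Stationary Control with Costs}
\label{sec:costs}

\subsection{Randomized Procrastination}
With costs, $\mu^*$ saves something now and pays for it later. At a state $s$, the saving and the later payment are
\begin{align*}
    g&=r(s,\pi^*(s))-r(s,\mu^*(s)),\\
    h&=f(s,\mu^*(s))-f(s,\pi^*(s)).
\end{align*}
Both can be read from the two tables, since $(1-\sigma)f=Q^\gamma_*-Q^{\sigma,\gamma}_*$ and $r=Q^\gamma_*-f$. Greediness of $\mu^*$ and of $\pi^*$ gives $\sigma h\le g\le h$, and hence $g,h\ge0$.

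For $\lambda>1$, let $\pi^\lambda$ play $\mu^*(s)$ with probability
\begin{equation}
\label{eq:p}
    p=\frac{(\lambda-1)g}{\lambda h-g}\in[0,1]
\end{equation}
and $\pi^*(s)$ otherwise. If $h=0$, then $g=0$ and we take $p=0$.

\begin{theorem}[Guarantee for Costs]
\label{th:cost_upper}
If $\lambda\ge(1+\sqrt\sigma)/(2\sqrt\sigma)$, then $V^{\sigma,\gamma}_{\bar\pi^\lambda}(s)\le\lambda^2V^*(s)$ at every state $s$. The smallest such $\lambda$ gives the factor $\lambda^2=\kC$.
\end{theorem}

\begin{proof}
Write $\pi=\pi^\lambda$. At a state $s$, let $r_0=r(s,\mu^*(s))\ge0$ and $f_0=f(s,\pi^*(s))\ge0$. Then, at $s$,
\begin{align*}
    r_\pi&=r_0+(1-p)g, & V^\gamma_*&=r_0+f_0+g,\\
    f_\pi&=f_0+ph, & V^*&=r_0+\sigma f_0+\sigma h .
\end{align*}
By \eqref{eq:p}, $(1-p)g+\lambda ph=\lambda g$. Thus
\begin{equation*}
    r_\pi+\lambda f_\pi=r_0+\lambda f_0+\lambda g\le\lambda V^\gamma_* .
\end{equation*}
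As this holds at every state, Lemma~\ref{lem:compare}(b) gives
\begin{align*}
    V^{\sigma,\gamma}_{\bar\pi}(s)&\le r_0+\sigma\lambda f_0+(1-p)g+\sigma\lambda ph\\
    &=r_0+\sigma\lambda f_0+\sigma\lambda g+(1-\sigma)(1-p)g .
\end{align*}
The condition on $\lambda$ implies $1-\sigma\le4\sigma\lambda(\lambda-1)$. Using $(\lambda-1)g=p(\lambda h-g)$, we get
\begin{equation*}
    (1-\sigma)(1-p)g\le4p(1-p)\,\sigma\lambda(\lambda h-g)\le\sigma\lambda(\lambda h-g).
\end{equation*}
Therefore $V^{\sigma,\gamma}_{\bar\pi}(s)\le r_0+\sigma\lambda f_0+\sigma\lambda^2h\le\lambda^2V^*(s)$.
\end{proof}

\begin{remark}
Randomization is needed. Let the initial state offer two actions: pay $1$ and finish, or pay $0$ now, pay $(1-\gamma^2)/(\sigma\gamma)$ at the next step, and return. Both deterministic stationary policies cost $1$. Deferring exactly once costs $1-\gamma^2+\sigma\gamma^2$, so their ratio tends to $1/\sigma$ as $\gamma\to1$.
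\end{remark}

\subsection{A Matching Example}
We adapt the familiar task that becomes more expensive each time it is postponed \cite{odr,ko}. On a plain chain, a stationary policy could use the state as a clock and postpone everywhere except at regularly spaced states. We prevent this by letting each postponement jump a long, geometrically distributed distance.

\begin{theorem}[Lower Bound for Costs]
\label{th:cost_lower}
For all $\sigma,\gamma\in(0,1)$, even with at most two actions per state, the price of stationarity and the all-states price for costs both equal $\kC$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:cost_upper} and Lemma~\ref{lem:ladder}, it suffices to give ladders with $\liminf\Jst/J^*\ge\kC$. Let $K=2/(1+\sqrt\sigma)\in(1,2)$, $N\ge4$ and $\alpha=N^{-1/2}$.

The states are $0,\dots,N$, with $w_0=0$ and $w_i=1/N$ for $i\ge1$. At each state the agent may \emph{finish}, at cost $1$ and with all coefficients zero. At $i\ge1$ it may instead \emph{defer}, at cost $0$ and with coefficients
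\begin{align*}
    B(j|i)&=K\alpha(1-\alpha)^{i-1-j}\quad(1\le j<i),\\
    B(0|i)&=K(1-\alpha)^{i-1}.
\end{align*}
These sum to $K$. Deferring once and then finishing shows that $J^*\le\sigma K$.

Let a stationary policy defer at $i$ with probability $p_i$. Its exponential values $v_i$ and QH values $W_i$ satisfy
\begin{equation*}
    v_i=1-p_i+p_iKx_i,\qquad W_i=1-p_i+\sigma p_iKx_i ,
\end{equation*}
where $x_1=1$ and $x_{i+1}=(1-\alpha)x_i+\alpha v_i$. By induction, $x_i\ge1$ and $1\le v_i\le Kx_i$; in particular, $J^*>0$. Put $C=1/K$ and
\begin{equation*}
    \Psi(x)=\frac{\sigma Kx-C\ln x}{K-1},
\end{equation*}
which is bounded below on $[1,\infty)$. We claim that
\begin{equation}
\label{eq:potential}
    W_i\ge C+\Psi'(x_i)(v_i-x_i).
\end{equation}
For fixed $x=x_i$, both sides are affine in $p_i$. At $p_i=1$, both equal $\sigma Kx$. At $p_i=0$, the left side minus the right side, multiplied by $K-1$, is
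\begin{align*}
    &(1-C)(K-1)+(\sigma K-C/x)(x-1)\\
    &\qquad=(1-\sigma)K-2+\sigma Kx+1/(Kx)\\
    &\qquad\ge2(1-\sqrt\sigma)-2+2\sqrt\sigma=0 ,
\end{align*}
by the arithmetic--geometric mean inequality. This proves \eqref{eq:potential}.

Next, $x_{i+1}=x_i(1+y_i)$ with $y_i=\alpha(v_i-x_i)/x_i$, and $|y_i|\le\alpha\le1/2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
\begin{equation*}
    \Psi(x_{i+1})-\Psi(x_i)\le\alpha\Psi'(x_i)(v_i-x_i)+\frac{C\alpha^2}{K-1}.
\end{equation*}
Combining this with \eqref{eq:potential} and averaging over $i$ gives
\begin{equation*}
    J(\pi)\ge C-\frac{\Psi(1)-\inf_{x\ge1}\Psi(x)}{\alpha N}-\frac{C\alpha}{K-1}.
\end{equation*}
The right side does not depend on $\pi$ and tends to $C$. Hence $\liminf\Jst/J^*\ge1/(\sigma K^2)=\kC$.
\end{proof}

\section{Hardness of Approximation}
\label{sec:hard}

Theorems~\ref{th:reward_upper} and~\ref{th:cost_upper} compare a stationary policy with $J^*$, so they also approximate $\Jst$ within $\kR$ and $\kC$. (For costs, a rational $\lambda$ comes arbitrarily close to $\kC$ in polynomial time.) One might hope to do better against this weaker benchmark. We show that this is impossible unless $\mathrm P=\mathrm{NP}$.

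The idea is to attach a tag to each state. If a hard constraint problem is satisfiable, the agent can steer the tags so that they reveal, with small error, whether the first step is over. Otherwise the tags reveal almost nothing.

\subsection{A Clock That Is Hard to Find}
A \emph{Label Cover} instance consists of a bipartite multigraph $(X,Y,E)$ without isolated vertices, alphabets $\Sigma_X,\Sigma_Y$, and a map $\varphi_e:\Sigma_X\to\Sigma_Y$ for each edge. A labeling $\ell$ \emph{satisfies} $e=(x,y)$ if $\varphi_e(\ell(x))=\ell(y)$. We use the following consequence of the PCP theorem \cite{almss} and parallel repetition \cite{raz}. For every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish between
\begin{itemize}
    \item \textbf{Yes:} some labeling satisfies every edge, and
    \item \textbf{No:} every labeling satisfies at most a $\zeta$ fraction of the edges.
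\end{itemize}

Fix an integer $q\ge2$ and take $\zeta=q^{-3}$. A \emph{tag} is a pair $\xi=(y,\omega)$ in $\Omega=Y\times\{1,\dots,q\}^{\Sigma_Y}$. Let $m$ be the distribution on $\Omega$ under which $y$ is the endpoint of a uniform edge and $\omega$ is independent and uniform.

A \emph{routing} $\beta$ assigns to each $x\in X$ a distribution on $\Sigma_X$. It generates a tag in three stages:
\begin{enumerate}
    \item draw $x$ with probability proportional to its degree;
    \item draw a label $l\sim\beta(\cdot|x)$;
    \item draw a uniform edge $e=(x,y)$ at $x$, and draw $\omega$ uniformly subject to $\omega_{\varphi_e(l)}=1$.
\end{enumerate}
Let $m_\beta$ be the law of the resulting tag $(y,\omega)$. Attaching such a cube to each vertex follows Feige's reduction for maximum coverage \cite{feige}.

\begin{lemma}
\label{lem:clock}
In the Yes case, there are a deterministic routing $\beta$ and a set $G\subseteq\Omega$ with $m(G)=1/q$ and $m_\beta(G)=1$. In the No case, $\|m_\beta-m\|_1\le1/q$ for every routing $\beta$.
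\end{lemma}

\begin{proof}
In the Yes case, route by a satisfying labeling $\ell$ and take $G=\{(y,\omega):\omega_{\ell(y)}=1\}$.

In the No case, note that the edge $e$ drawn in stage 3 is uniform on $E$. Let $p_y(b)$ be the conditional probability that $\varphi_e(l)=b$, given $y$. The density of $m_\beta$ with respect to $m$ is
\begin{equation*}
    D(y,\omega)=q\sum_bp_y(b)\,\mathbf 1[\omega_b=1].
\end{equation*}
Under $m$ and given $y$, the indicators are independent with mean $1/q$. Therefore
\begin{equation*}
    \bE_m(D-1)^2=(q-1)\,\bE_y\sum_bp_y(b)^2 .
\end{equation*}
Now label all vertices independently, each $x$ according to $\beta(\cdot|x)$ and each $y$ according to $p_y$. The expected fraction of satisfied edges is exactly $\bE_y\sum_bp_y(b)^2$, so this quantity is at most $q^{-3}$. By the Cauchy--Schwarz inequality, $\|m_\beta-m\|_1=\bE_m|D-1|\le1/q$.
\end{proof}

\subsection{From Examples to Hardness}

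\begin{theorem}[Tight Inapproximability]
\label{th:hard}
Fix rational $\sigma,\gamma\in(0,1)$. Let $\kappa=\kR$ for rewards and $\kappa=\kC$ for costs, and fix $0<\varepsilon<(\kappa-1)/2$. It is NP-hard to distinguish instances in which some deterministic stationary policy has ratio at most $1+\varepsilon$ from instances in which every stationary policy has ratio at least $\kappa-\varepsilon$.

Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a stationary policy whose objective is within a constant factor $c<\kappa$ of $\Jst$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:reward_lower}(a) or Theorem~\ref{th:cost_lower} with the parameters $(\sigma,\gamma^2)$. This gives a fixed instance $M=(\cS,\cA,\cP,r,\rho)$ with $J^*,\Jst>0$ whose smallest stationary ratio exceeds $\kappa-\varepsilon$. By continuity, we may take its data to be rational. All its state and action values lie in $[0,L]$, where $L=\max r/(1-\gamma^2)$. The integer $q$ will depend only on $M$ and $\varepsilon$.

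\emph{Construction.} Given a Label Cover instance, we build an instance $M'$ with parameters $(\sigma,\gamma)$. Its state space is $(\cS\times\Omega)\cup(\cS\times X)$, and its initial distribution is $\rho\otimes m$.
\begin{itemize}
    \item At $(s,\xi)$, the actions are $\cA(s)$. Action $a$ has payoff $r(s,a)$ and leads to $(s',x)$, where $s'\sim\cP(\cdot|s,a)$ and $x$ is drawn independently as in stage 1.
    \item At $(s,x)$, the actions are the labels $l\in\Sigma_X$. Each has payoff $0$ and leads to $(s,\xi)$, with $\xi$ drawn as in stage 3.
\end{itemize}
Since $M$, $q$ and the alphabets are fixed, this takes polynomial time. Two steps of $M'$ simulate one step of $M$.

If $U$ is the optimal exponential value of $M$, then the values $U(s)$ at $(s,\xi)$ and $\gamma U(s)$ at $(s,x)$ solve the Bellman optimality equation of $M'$. Thus $r$ and $f$ at $((s,\xi),a)$ in $M'$ equal $r$ and $f$ at $(s,a)$ in $M$, and the two instances have the same $J^*$.

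\emph{Stationary policies of $M'$.} Let $\pi'$ be a decision rule of $M'$. For each $s$, its choices at the states $(s,x)$ form a routing $\beta_s$. Define two decision rules of $M$ by
\begin{align*}
    \mu(a|s)&=\sum_\xi m(\xi)\,\pi'(a|s,\xi),\\
    \pi(a|s)&=\sum_\xi m_{\beta_s}(\xi)\,\pi'(a|s,\xi).
\end{align*}
At time $0$, the tag has law $m$ and is independent of $s$. At time $2t\ge2$, given the history up to the action at time $2t-2$ and the new base state $s$, the tag has law $m_{\beta_s}$. So the base states and actions at even times are distributed as a trajectory of $(\mu,\bar\pi)$ in $M$. Time $2t$ has weight $\sigma(\gamma^2)^t$, and odd times have payoff $0$. The objective $J'$ of $M'$ therefore satisfies
\begin{equation}
\label{eq:simulate}
    J'(\pi')=J(\mu,\pi).
\end{equation}

\emph{Yes case.} Use the routing of Lemma~\ref{lem:clock} for every $s$. At $(s,\xi)$, play $\pi^*(s)$ if $\xi\in G$ and $\mu^*(s)$ otherwise. This rule is deterministic, and it gives $\pi=\pi^*$ and $\mu=(1-1/q)\mu^*+\pi^*/q$. By \eqref{eq:simulate}, $|J'(\pi')-J^*|\le L/q$.

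\emph{No case.} For every $\pi'$, Lemma~\ref{lem:clock} gives $\|\mu(\cdot|s)-\pi(\cdot|s)\|_1\le1/q$ at every $s$. By \eqref{eq:values} and \eqref{eq:simulate}, $|J'(\pi')-J(\pi)|\le L/q$. Hence no stationary policy of $M'$ improves on the value $\Jst$ of $M$ by more than $L/q$.

Taking $q$ large proves the first assertion. For the second, choose $\varepsilon$ with $c(1+\varepsilon)<\kappa-\varepsilon$. The ratio of the returned policy can be computed in polynomial time, and it is below $\kappa-\varepsilon$ exactly in the Yes case.
\end{proof}

\begin{remark}
The lower bounds $\kR$ and $\kC$, and Theorem~\ref{th:hard}, persist when $\rho$ must be uniform, as in the experiments of \cite{mpe}. Replace each state $s$ by $\lfloor n\rho(s)\rfloor+1$ copies, and spread transitions into $s$ evenly over them. A rule on the copies then acts as its average at every time, including time $0$. The uniform distribution on copies projects to within $2|\cS|/n$ of $\rho$ in $\ell_1$, so a large constant multiple of $|\cS|$ suffices for $n$.
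\end{remark}

\section{Numerical Illustration}
\label{sec:num}

Table~\ref{tab:num} compares the two constants with the elementary factor. As $\sigma\to0$, $\kR$ tends to $2$ while $\kC$ grows like $1/(4\sigma)$. As $\sigma\to1$, the excesses $\kR-1$ and $\kC-1$ behave like $(1-\sigma)/\mathrm e$ and $(1-\sigma)/2$.

\begin{table}[t]
\caption{The exact prices and the elementary factor $1/\sigma$.}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|ccccc|}
\hline
$\sigma$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
$\kR$ & 1.697 & 1.418 & 1.250 & 1.131 & 1.039\\
$\kC$ & 4.331 & 1.996 & 1.457 & 1.205 & 1.055\\
$1/\sigma$ & 10.000 & 3.333 & 2.000 & 1.429 & 1.111\\
\hline
\end{tabular}
\label{tab:num}
\end{table}

The inventory problem of \cite{eshwar} has $\sigma=0.3$, $\gamma=0.9$ and nonnegative expected rewards. A direct calculation from its model gives $\pi_\theta=\mu^*$ for $\theta<2/3$ and $\pi_\theta=\pi^*$ for $\theta>2/3$. With uniform $\rho$, these two stationary policies earn about $14.10$ and $15.56$, against $J^*=16.11$. The better one has ratio about $1.035$, so this problem is far from the worst case of $1.418$.

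\section{Conclusion}
\label{sec:conc}
The one non-stationary step of an optimal precommitted QH policy is worth, in the worst case, a factor of exactly $\kR$ for rewards and $\kC$ for costs. The two tables of QH Q-learning already contain enough information to build stationary policies with these guarantees. Unless $\mathrm P=\mathrm{NP}$, no efficient method approximates the best stationary policy within a smaller factor.

Our extremal examples spread the initial distribution over many states and use payoffs on many scales. For a single known initial state, or for a bounded ratio between positive payoffs, the upper bounds still hold, but we do not claim that they are tight.

\end{document}
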